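# Sparse Deep Learning: Asymptotic Normality without Assumptions on the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical inference with sparse deep neural networks rests on the asymptotic normality of their weights and predictions. For the mixture Gaussian prior, the theorem of Sun, Xiong and Liang (2021) assumes that the posterior already finds the true structure and weights, and it limits the true network to $r=O(n^{1/12})$ connections. We prove a Bernstein–von Mises theorem that makes no assumption on the posterior. For well-conditioned networks, it allows $r$ up to $\sqrt n/\log n$, has total variation error $O(r/\sqrt n)$, and yields pointwise credible intervals with asymptotically exact coverage. We verify its conditions for every fixed tanh network, with no genericity requirement. We also verify them for a class of deep tanh networks in which every hidden layer grows almost as fast as $\sqrt n$. Finally, we show that the order of our sparsity penalty is necessary in general.

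## 1 Introduction

A deep neural network (DNN) that is wide enough to be trained easily has far more weights than the data can determine. Sparse deep learning deals with this by letting a prior remove most connections and applying classical inference to the rest. This plan faces a basic difficulty: *classical inference applies once the posterior is near the true weights, but a network can be near the true function while its weights are far away, or even diverge* (Petersen et al., 2021).

The difficulty has been approached from two sides. On the statistical side, Polson and Ročková (2018) and Sun, Song and Liang (2022) proved posterior contraction in function space. Wang and Ročková (2020) obtained Bernstein–von Mises (BvM) theorems for linear and quadratic functionals, and Ohn (2026) constructed honest credible balls. These results do not give the limiting law of a weight or of a prediction at a point. Oracle BvM theorems are known for sparse linear and generalized linear models (Castillo et al., 2015; Li and Lu, 2026), where the predictor is linear in the parameter.

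On the analytic side, Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021) showed that a tanh network without redundant units is determined by its function. Grohs and Trödler (2026) proved that its parametrization has full rank and is stable on compact sets. Bioli et al. (2026) excluded diverging weights for one hidden layer. These results concern networks of fixed size.

The closest work is Sun, Xiong and Liang (2021), called SXL below, whose approach was carried to recurrent networks by Zhang et al. (2023). Theorems 2.1 and 2.2 of SXL state the asymptotic normality of weights and predictions, with three limitations.

1. The difficulty above is assumed away. Their hypothesis $\rho(\epsilon_n)=o(1/K_n)$ says that the posterior selects the true structure. Their condition C.1 says that it concentrates at the true weights.
2. They require a radius with $r/\sqrt n\lesssim\delta_n\lesssim n^{-1/3}/r$, which forces $r\lesssim n^{1/12}$.
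3. The convergence is weak, has no rate, and is stated around the true parameter. As Section 2.2.1 explains, the center must depend on the data.

Our contribution is three-fold:

- We prove structure selection consistency and a total variation BvM theorem from conditions on the model alone. For well-conditioned networks, the range of $r$ grows from $n^{1/12}$ to $\sqrt n/\log n$.
- We verify these conditions for every fixed tanh network, and for a class of networks of any fixed depth that reaches the full range of $r$.
- We show that a sparsity penalty of order $r\log n$ can be necessary. In particular, the selection hypothesis of SXL fails for some priors that their other conditions allow.

Section 2 gives the general theory, and Section 3 treats tanh networks. Section 4 gives the example on the penalty, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Theory of Inference for Sparse Deep Learning

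### 2.1 Model, prior and assumptions

Let $D_n=(x^{(i)},y^{(i)})_{i\le n}$ be i.i.d. with law $P^*$ and $x\in[-1,1]^p$. Given $x$, the response has density $\exp\{y\mu^*(x)-A(\mu^*(x))\}$ with respect to a base measure. We treat normal regression, $A(\mu)=\mu^2/2$, and logistic regression, $A(\mu)=\log(1+e^\mu)$. We fit the fully connected network

$$\mu(\beta,x)=w^H\psi[\cdots\psi[w^1x+b^1]\cdots]+b^H,$$

where $\psi$ is 1-Lipschitz and $|\psi(0)|\le1$. The vector $\beta$ collects all $K$ weights and biases, and each of these is called a connection. The prior is that of SXL:

$$\gamma_i\sim\text{Bernoulli}(\lambda),\qquad \beta_i\mid\gamma_i\sim N(0,\sigma_{\gamma_i}^2),\qquad\text{independently for } i\le K. \tag{1}$$

We identify the structure $\gamma$ with its active set. We write $\beta_\gamma$ for $\beta$ with the other entries set to zero, and put $\Lambda=\log(1/\lambda)$.

Let $\beta^*$ be the true sparse network, with support $\gamma^*$ and $r=|\gamma^*|\ge1$. For $\theta\in\mathbb R^r$, let $f_\theta$ be the network with weights $\theta$ on $\gamma^*$ and zero elsewhere. Let $\theta^*$ correspond to $\beta^*$, and set

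$$f^*=f_{\theta^*},\qquad \varpi^2=E(\mu^*-f^*)^2,\qquad I=E\big[A''(f^*)\,\nabla f_{\theta^*}\nabla f_{\theta^*}^T\big].$$

The architecture, the prior and the true network may all depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\partial_u$ for the derivative in $\theta$ along $u$. The Hellinger distance between the laws of $(x,y)$ under predictors $f$ and $g$ is $d(f,g)$, normalized so that $d^2\le2$.

A *symmetry* permutes hidden units within layers and, if $\psi$ is odd, changes their signs. Symmetries preserve both $\mu$ and the prior. Write $\gamma\sim\gamma^*$ if a symmetry carries $\gamma$ to $\gamma^*$. In that case, let $\tilde\nu=\tilde\nu(\beta,\gamma)\in\mathbb R^r$ be the image of $\beta_\gamma$ nearest to $\theta^*$ under such symmetries. Otherwise put $\tilde\nu=0$. Define

$$\mathcal N_\delta=\{(\beta,\gamma):\gamma\sim\gamma^*,\ |\tilde\nu-\theta^*|\le\delta\}.$$

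Our assumptions are as follows.

**A.1 (Prior)** For a constant $\alpha>0$,

$$\max(1,\|\beta^*\|_\infty)\lesssim\sigma_1\le n^\alpha,\qquad \sigma_0\lesssim n^{-5/2}K^{-1}(n\sigma_1)^{1-H},$$

$$\Lambda\ge8(\alpha+4)\,r\,(H\log n+\log K),\qquad r\Lambda=o(n).$$

**A.2 (Regularity)** There are $M=M_n\ge1$ and $\kappa=\kappa_n\in(0,1]$ such that $I\succeq\kappa\,\mathrm{Id}$ and the following holds on $|\theta-\theta^*|\le1/M$. The map $\theta\mapsto f_\theta(x)$ is $C^4$, with derivatives of orders 1 to 4 uniformly bounded by a fixed power of $n$. For every unit vector $u$,

$$E\exp\big(|\partial_u^jf_\theta(x)|^{2/j}/M^2\big)\le2,\qquad j=1,2,3.$$

We call $\chi=M/\sqrt\kappa$ the condition number.

**A.3 (Separation)** For each constant $c>0$, with $\delta=c\kappa/M^3$,

$$\inf_{|\gamma|\le r,\ (\beta,\gamma)\notin\mathcal N_\delta}\ \frac{n\,d^2(\mu(\beta_\gamma,\cdot),f^*)}{(r+1-|\gamma|)\,\Lambda}\to\infty .$$

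**A.4 (Growth)** We have $\chi^6r^2=o(n)$, and some $t=t_n$ satisfies

$$r\log n\le t\le\min(\Lambda,\sqrt n),\qquad \chi^8t=o(n),\qquad n\varpi^2=o(t).$$

None of these assumptions involves the posterior or the observed data. Assumption A.3 concerns only networks that are no larger than the true one, and Section 3 verifies it. For fixed $H\ge2$, the bound on $\sigma_0$ follows from the one in SXL.

### 2.2 Asymptotic normality of the weights

Let $l_n(\theta)$ be the average log-likelihood of $f_\theta$. Let $\hat\theta$ maximize it over $|\theta-\theta^*|\le c_0\kappa/M^3$, where $c_0$ is a small constant fixed in the proof. Put $\hat I=-\nabla^2l_n(\hat\theta)$.

**Theorem 2.1.** *Assume A.1–A.4. There is a constant $C$ such that, with $P^*$-probability tending to one,*

*(i) $\pi(\gamma\not\sim\gamma^*\mid D_n)\le2\lambda^{1/4}=o(1/K)$;*

*(ii) $\big\|\pi\big(\sqrt n(\tilde\nu-\hat\theta)\in\cdot\mid D_n\big)-N(0,\hat I^{-1})\big\|_{TV}\le C\chi^3\,r/\sqrt n$;*

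*(iii) $\|I^{-1/2}\hat II^{-1/2}-\mathrm{Id}\|\le C\chi^4\sqrt{t/n}=o(1)$.*

Part (i) turns the selection hypothesis of SXL into a conclusion.

If $\chi=O(1)$ and $K$ is polynomial in $n$, the theorem allows $r\le\sqrt n/\log n$. Suppose instead that $\kappa\gtrsim1$ and the partial derivatives of $f_\theta$ are only bounded entrywise, in the spirit of condition C.2 of SXL. Then $\chi\lesssim\sqrt r$, and A.4 still allows $r^5\log n=o(n)$.

The order $r/\sqrt n$ is the one obtained for regular models of known dimension by Kasprzak et al. (2022) and Katsevich (2025). The last step of our proof uses the log-Sobolev method from that work.

#### 2.2.1 Asymptotic normality of the prediction

For a test point $x_0\in[-1,1]^p$, put

$$\Sigma=\nabla f_{\theta^*}(x_0)^TI^{-1}\nabla f_{\theta^*}(x_0),\qquad \hat\Sigma=\nabla f_{\hat\theta}(x_0)^T\hat I^{-1}\nabla f_{\hat\theta}(x_0).$$

**Theorem 2.2.** *Assume A.1–A.4 and $n\varpi^2\to0$. Suppose that $-Q\preceq\nabla^2f_\theta(x_0)\preceq Q$ on $|\theta-\theta^*|\le1/M$, where $1+\operatorname{tr}(QI^{-1})=o(\sqrt{n\Sigma})$. Then $\hat\Sigma/\Sigma\to1$ in probability,*

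$$Z_n:=\sqrt{n/\Sigma}\,\{f_{\hat\theta}(x_0)-f^*(x_0)\}\Rightarrow N(0,1),$$

*and, with $\Phi$ the standard normal distribution function,*

$$\sup_s\Big|\pi\Big(\sqrt{n/\Sigma}\,\{\mu(\beta,x_0)-f_{\hat\theta}(x_0)\}\le s\ \Big|\ D_n\Big)-\Phi(s)\Big|\to0\quad\text{in probability}.$$

*Hence equal-tailed credible intervals, and Wald intervals based on $\hat\Sigma$, cover $f^*(x_0)$ with their nominal probability in the limit.*

When centered at $f^*(x_0)$, the standardized posterior is therefore close to $N(Z_n,1)$, and $Z_n$ does not vanish. So the center $\beta^*$ in the statements of SXL has to be replaced. Their proof first centers at a one-step estimator and then moves the center using an $o(1)$ bound, where $o(n^{-1/2})$ would be needed. Their recipe for intervals is centered at an estimate and agrees with Theorem 2.2.

## 3 Verification for Deep Tanh Networks

Let $\psi=\tanh$, and let the depth $H\ge2$ be fixed. We ignore hidden units that have no connections. A network is *reduced* if both of the following hold:

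- every hidden unit has a nonzero incoming weight and a nonzero outgoing weight;
- no two units of a layer have the same vector of incoming weights and bias, up to sign.

This is the regularity notion of Vlačić and Bölcskei (2021). Any sparsest representation of a function is reduced. Indeed, a unit with no outgoing weight can be deleted, a constant unit can be absorbed into the next biases, and duplicate units can be merged. Each operation lowers the number of connections.

The following lemma handles networks of bounded size.

**Lemma 3.1.** *Let $g$ be a nonconstant reduced network on $\mathbb R^q$, of depth $H$, with $r$ nonzero connections. Let $U$ be a cube.*

*(i) The derivatives of $g$ with respect to its connections are linearly independent on $U$.*

*(ii) No sequence of networks of bounded width and depth less than $H$ converges to $g$ in measure on $U$.*

*(iii) If networks of depth $H$ with at most $r$ nonzero connections converge to $g$ in measure on $U$, then their parameters converge to those of $g$, up to symmetries.*

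Part (i) is due to Grohs and Trödler (2026, Theorem 1.3), and we include a short proof. Part (iii) is a version, for deep networks under a connection budget, of the boundedness theorem of Bioli et al. (2026).

For growing networks a further argument is needed, since a competitor may pool many connections into one large subnetwork. We give such an argument for the following class.

A *tree* is a network of depth $H$ without biases in which every input and every hidden unit has exactly one outgoing connection. It is *pyramidal* if each hidden unit in layer $h$ has more parents than the tree has hidden units in layers $h,\dots,H-1$. For example, the balanced tree with layer sizes 96–8–2–1, followed by the output, is pyramidal. Pyramidal trees exist at every depth.

**B.1** The true network is nonconstant and has the form

$$f^*(x)=g_0(x_{S_0})+\sum_{j=1}^{m}g_j(x_{S_j}),\qquad m=m_n\ge0,$$

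with disjoint sets $S_j$. Here $g_0$ is an arbitrary fixed network of depth $H$, in sparsest form. The other $g_j$ are pyramidal trees of bounded size, whose weights are uniformly bounded away from $0$ and $\infty$ in absolute value. For logistic regression, $m$ is bounded.

**B.2** Any $2r$ or fewer input coordinates have a joint density with respect to the uniform distribution, bounded above and below by positive constants.

**Theorem 3.1.** *Assume A.1, B.1 and B.2, together with $r\log n\le\sqrt n$ and $n\varpi^2=o(\min(\Lambda,\sqrt n))$. Then A.2–A.4 hold with $\chi=O(1)$. In particular, with probability tending to one,*

$$\big\|\pi\big(\sqrt n(\tilde\nu-\hat\theta)\in\cdot\mid D_n\big)-N(0,\hat I^{-1})\big\|_{TV}\le Cr/\sqrt n .$$

*If also $n\varpi^2\to0$, the conclusions of Theorem 2.2 hold at any test points with $|\nabla f_{\theta^*}(x_0)|\gtrsim1$.*

The prior knows nothing of the decomposition in B.1, and the fitted network may be much wider than the sample size.

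With $m=0$, the theorem covers **every** fixed nonconstant tanh network of depth $H$. One prior serves all of them. For example, take $\sigma_1=1$ or $\sigma_1=n$, take $\sigma_0$ as in A.1, and choose $\log(nK)\ll\Lambda\ll n$.

With $K$ polynomial in $n$, every hidden layer of the true network may have a number of units of order $\sqrt n/\log n$.

## 4 An Example on the Strength of the Prior

Assumption A.1 makes the penalty per connection proportional to $r$. To see why, let $H=3$ and consider a fixed reduced network

$$\mu^*(x)=f^*(x)=\sum_{j=1}^{L}a_j\tanh\{w_j\tanh(w_0x_1)+b_j\}, \tag{2}$$

with $L\ge3$ and all $r=3L+1$ parameters nonzero.

**Theorem 4.1.** *Let the true network be (2), and assume B.2. Suppose that the fitted hidden layers have widths at least $2$ and $L$, that $\log K=o(n)$, and that $\sigma_0,\sigma_1$ satisfy A.1. If $\lambda\sigma_1^{L-2}\to\infty$, then $\pi(\gamma\sim\gamma^*\mid D_n)\to0$ in probability.*

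The reason is that one extra connection creates a small constant unit. Multiplied by weights of typical prior size, this unit supplies all $L$ biases at once.

If $\sigma_1$ is a positive power of $n$, consistent selection therefore fails when $\Lambda\le c\,r\log n$, for some $c>0$ independent of $L$. For polynomial $K$, this matches A.1 up to a constant factor.

For polynomial $K$, the theorem of SXL requires $\sigma_1\gtrsim n^{2/3}$ and allows $\lambda$ to be a fixed negative power of $n$. Under each such prior, selection fails for every network (2) with $L$ large enough.

## 5 Conclusion

We have derived the asymptotic normality of sparse DNNs from conditions on the model, with a total variation rate and with $r$ almost as large as $\sqrt n$. For tanh networks of fixed size, no identifiability or genericity condition remains.

Several limits should be noted. For other activations, and for growing networks outside B.1, assumptions A.2 and A.3 must still be checked. Assumption A.2 excludes ReLU networks. Our conditions replace those of SXL and are not formal consequences of them. Finally, the results concern the exact posterior and do not address the cost of sampling from it.

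## References

- J. Ax (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- I. Bioli, I. C. Gonnella, C. Marcati and F. Pichi (2026). Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.
- I. Castillo, J. Schmidt-Hieber and A. van der Vaart (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- L. van den Dries, A. Macintyre and D. Marker (1997). Logarithmic-exponential power series. *J. London Math. Soc.* 56.
- L. van den Dries, A. Macintyre and D. Marker (2001). Logarithmic-exponential series. *Ann. Pure Appl. Logic* 111.
- C. Fefferman (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- P. Grohs and M. Trödler (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
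- M. J. Kasprzak, R. Giordano and T. Broderick (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.
- A. Katsevich (2025). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Inf. Inference* 14.
- A. K. Kuchibhotla and A. Chakrabortty (2022). Moving beyond sub-Gaussianity in high-dimensional statistics. *Inf. Inference* 11.
- H. Li and X. Lu (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
- S. Marcotte and J. Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- I. Ohn (2026). Adaptive deep credible sets. arXiv:2612.34116.
- P. Petersen, M. Raslan and F. Voigtlaender (2021). Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21.
- N. Polson and V. Ročková (2018). Posterior concentration for sparse deep learning. *NeurIPS.*
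- Y. Sun, Q. Song and F. Liang (2022). Consistent sparse deep learning: theory and computation. *J. Amer. Statist. Assoc.* 117.
- Y. Sun, W. Xiong and F. Liang (2021). Sparse deep learning: a new framework immune to local traps and miscalibration. *NeurIPS.* arXiv:2110.00653.
- H. Sussmann (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.
- V. Vlačić and H. Bölcskei (2021). Affine symmetries and neural network identifiability. *Adv. Math.* 376.
- Y. Wang and V. Ročková (2020). Uncertainty quantification for sparse deep learning. *AISTATS.*
- A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- W. H. Wong and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.
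- M. Zhang, Y. Sun and F. Liang (2023). Sparse deep learning for time series data: theory and applications. arXiv:2310.03243.

## A Supplementary Material

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

### A.1 Proof of Theorem 2.1

Let $P_0$ be the law of the data when $\mu^*=f^*$. We show that the conclusions hold outside an event $F$ with $P_0(F)\le3e^{-t/8}$. This suffices. Since $A''\le1$, we have $KL(P^*\|P_0)\le n\varpi^2/2$, and the data processing inequality gives

$$P^*(F)\le\frac{n\varpi^2/2+\log2}{t/8-\log3}\to0 .$$

**Step 1: the likelihood near $\theta^*$.** Let $\ell_\theta=yf_\theta-A(f_\theta)$ and $e_\theta=y-A'(f_\theta)$. For $|\theta-\theta^*|\le1/M$, integrating the case $j=1$ of A.2 along a segment shows that $f_\theta-f^*$ is sub-Gaussian with an absolute constant. The same is then true of $e_\theta$, and of

$$W=\max\Big\{1,\ |e_\theta|,\ \max_{j\le3}|\partial_u^jf_\theta|^{1/j}/M\Big\}.$$

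The derivatives of $A$ of orders 2 to 4 are bounded. The chain rule therefore gives $|\partial_u^j\ell_\theta|\le CM^jW^{j+1}$ for $j\le3$.

We use the following case of Kuchibhotla and Chakrabortty (2022, Theorem 3.1). Let $j\in\{1,2,3\}$, and let $\xi_i$ be independent with $|\xi_i|^{1/(j+1)}$ uniformly sub-Gaussian. Then

$$P\Big(\Big|\sum_{i\le n}(\xi_i-E\xi_i)\Big|>C\big(\sqrt{ns}+s^{(j+1)/2}\big)\Big)\le2e^{-s}. \tag{3}$$

Apply (3) with $s$ a large multiple of $t$. Take a union bound over a $1/6$-net of unit vectors and an $n^{-C}$-net of the ball $|\theta-\theta^*|\le1/M$. There are $e^{O(r\log n)}=e^{O(t)}$ pairs.

The first net controls the norm of a symmetric tensor of order at most three up to a factor 2. On the event $\max_i|e_{\theta^*}^{(i)}|\le n$, both $\nabla^3l_n$ and $e_\theta^{(i)}$ are $n^{O(1)}$-Lipschitz in $\theta$, so the second net controls the whole ball. Since $t\le\sqrt n$, with probability at least $1-e^{-t}$ we obtain

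$$\begin{gathered}|\nabla l_n(\theta^*)|\le CM\sqrt{t/n},\qquad \|\nabla^2l_n(\theta^*)+I\|\le CM^2\sqrt{t/n},\\ \sup_\theta\|\nabla^3l_n(\theta)\|\le C_0M^3,\qquad \sup_\theta\frac1n\sum_i|e_\theta^{(i)}|\le C.\end{gathered} \tag{4}$$

Choose $C_0\ge1$ so that also $\|\nabla^3E\ell_\theta\|\le C_0M^3$ on this ball. Put $c_0=1/(4C_0)$, $\delta=c_0\kappa/M^3$ and $\mathcal B=\{|\theta-\theta^*|\le\delta\}$. By (4) and A.4, $\|\nabla^2l_n+I\|\le\kappa/2$ on $\mathcal B$. Hence

$$-\nabla^2l_n\succeq I/2\ \text{ on }\mathcal B,\qquad |\hat\theta-\theta^*|\le\frac4\kappa|\nabla l_n(\theta^*)|\le C\chi^4\sqrt{t/n}\;\delta=o(\delta). \tag{5}$$

Thus $\hat\theta$ is an interior point of $\mathcal B$. Part (iii) follows from (4) and (5).

**Step 2: the inactive weights and the denominator.** If $\|\beta\|_1,\|\beta'\|_1\le R$, the outputs of layer $h$ are bounded by $(1+R)^h$. Induction over the layers then gives

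$$|\mu(\beta,x)-\mu(\beta',x)|\le(1+R)^{H-1}\|\beta-\beta'\|_1. \tag{6}$$

Define

$$\mathcal E=\Big\{|\gamma|\le r,\ \ |\beta_\gamma|\le3\sigma_1\sqrt n,\ \ \max_{i\notin\gamma}|\beta_i|\le2\sigma_0\sqrt n\Big\}.$$

On $\mathcal E$ we have $1+\|\beta\|_1\le n\sigma_1$. By (6) and A.1,

$$\sup_x|\mu(\beta,x)-\mu(\beta_\gamma,x)|\le Cn^{-2}. \tag{7}$$

Let $\mathcal L(\beta)$ be the likelihood ratio of $\mu(\beta,\cdot)$ to $f^*$. By (7) and the last bound in (4),

$$\log\mathcal L(\beta)=n\{l_n(\tilde\nu)-l_n(\theta^*)\}+O(1/n)\quad\text{uniformly on }\mathcal E\cap\mathcal N_\delta. \tag{8}$$

Consider the part of $\mathcal E$ where $\gamma=\gamma^*$ and $\|\beta_\gamma-\beta^*\|_\infty\le n^{-2}$. There $\log\mathcal L=o(1)$, by (4) and (8). Its prior mass is at least $c\lambda^r(cn^{-2}/\sigma_1)^r$. Therefore

$$\int\mathcal L\,d\pi\ge\lambda^rn^{-(\alpha+3)r}\ge\lambda^re^{-\Lambda/8}. \tag{9}$$

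**Step 3: the other networks.** Gaussian tail bounds and $r\Lambda=o(n)$ give

$$\pi(\mathcal E^c)\le(K\lambda)^{r+1}+e^{-n}+2Ke^{-2n}\le\lambda^re^{-\Lambda/2}.$$

Since $E_0\mathcal L(\beta)=1$, Markov's inequality gives $\int_{\mathcal E^c}\mathcal L\,d\pi\le\lambda^re^{-3\Lambda/8}$, except with probability $e^{-\Lambda/8}$.

For $\mathcal E\setminus\mathcal N_\delta$ we use bracketing, as in Wong and Shen (1995). Partition this set according to $\gamma$ and to cubes for $\beta_\gamma$ of $\ell_1$-diameter $n^{-2}(n\sigma_1)^{1-H}$. The number of cells is at most $K^{2r}n^{(\alpha+4)rH}\le e^{\Lambda/8}$.

Choose a point in a nonempty cell. Let $g=\mu(\beta_\gamma,\cdot)$ and $k=|\gamma|$. By (6) and (7), every network of the cell is uniformly within $\eta=Cn^{-2}$ of $g$.

Write $p_g$ for the density of $(x,y)$ under $g$, and let $\bar p=\sup_{|s|\le\eta}p_{g+s}$. In both regression models, $\int\bar p\le1+\eta$. Thus

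$$\int\sqrt{\bar p\,p_{f^*}}\le1-\tfrac12d^2(g,f^*)+\sqrt\eta .$$

Markov's inequality and A.3 now yield

$$P_0\Big(\sup_{\rm cell}\mathcal L>\lambda^{2(r+1-k)}\Big)\le\exp\Big\{(r+1-k)\Lambda-\tfrac n2d^2(g,f^*)+C\Big\}\le e^{-\Lambda}.$$

So, except with probability $e^{-7\Lambda/8}$,

$$\int_{\mathcal E\setminus\mathcal N_\delta}\mathcal L\,d\pi\le\sum_{k\le r}(K\lambda)^k\lambda^{2(r+1-k)}\le\lambda^{r+1}.$$

Combining these bounds with (9) gives

$$\pi\big((\mathcal E\cap\mathcal N_\delta)^c\mid D_n\big)\le2e^{-\Lambda/4}. \tag{10}$$

This proves (i). The three exceptional events have total probability at most $3e^{-t/8}$.

**Step 4: the symmetries.** A symmetry that fixes $\gamma^*$ acts on $\mathbb R^r$ by an orthogonal matrix $O$ with $f_{O\theta}=f_\theta$. Suppose that $O\mathcal B$ meets $\mathcal B$. Then $|O\theta^*-\theta^*|\le2\delta$.

The function $E\ell_\theta$ is strictly concave on the ball of radius $2\delta$, and both $\theta^*$ and $O\theta^*$ maximize it. Hence $O\theta^*=\theta^*$. Differentiating $f_{O\theta}=f_\theta$ at $\theta^*$ and using $I\succ0$ gives $O=\mathrm{Id}$.

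It follows that $\mathcal N_\delta$ is a disjoint union of symmetric copies of $\{\gamma=\gamma^*,\ \beta_\gamma\in\mathcal B\}$. By (8), the posterior law of $\tilde\nu$ given $\mathcal E\cap\mathcal N_\delta$ is within $O(1/n)$ in total variation of

$$\Pi_{\mathcal B}(d\theta)\propto\exp\{nl_n(\theta)-|\theta|^2/(2\sigma_1^2)\}\,1_{\mathcal B}(\theta)\,d\theta .$$

**Step 5: the Gaussian approximation.** Let $G=N(\hat\theta,(n\hat I)^{-1})$, and let $G_{\mathcal B}$ be $G$ conditioned on $\mathcal B$. By (5) and Chebyshev's inequality,

$$G(\mathcal B^c)\le\frac{Cr}{n\kappa\delta^2}\le\frac{C\chi^6r}{n}.$$

The measure $\Pi_{\mathcal B}$ is $(n\kappa/2)$-strongly log-concave on a convex set. The Bakry–Émery inequality (Bakry et al., 2014) gives

$$KL(G_{\mathcal B}\|\Pi_{\mathcal B})\le\frac1{n\kappa}E_{G_{\mathcal B}}\Big|n\nabla l_n(\theta)+n\hat I(\theta-\hat\theta)-\theta/\sigma_1^2\Big|^2 .$$

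By Taylor's formula, (4) and A.1, the vector on the right has norm at most $nC_0M^3|\theta-\hat\theta|^2+C\sqrt r$. Also $E_G|\theta-\hat\theta|^4\le Cr^2/(n\kappa)^2$. The divergence is therefore at most $C\chi^6r^2/n$. Pinsker's inequality, Step 4 and (10) prove (ii). ∎

### A.2 Proof of Theorem 2.2

Since $n\varpi^2\to0$, Pinsker's inequality lets us work under $P_0$. Write $|w|_J^2=w^TJw$, $T=\operatorname{tr}(QI^{-1})$ and $v=\nabla f_{\theta^*}(x_0)$. Note that

$$|w|_Q^2\le T|w|_I^2,\qquad |v^Tw|\le\sqrt\Sigma\,|w|_I .$$

Let $h=I^{-1}\nabla l_n(\theta^*)$. It has mean zero and covariance $I^{-1}/n$. So $|h|^2=O_P(r/(n\kappa))=o_P(\delta^2)$ and $|h|_Q^2=O_P(T/n)$.

Applying (3) with $s$ a large multiple of $r$ gives $\|\nabla^2l_n(\theta^*)+I\|=O_P(M^2\sqrt{r/n})$. Taylor's formula then gives $|\nabla l_n(\theta^*+h)|=O_P(M^3r/(n\kappa))$. By the concavity in (5),

$$|\hat\theta-\theta^*-h|_I\le2\kappa^{-1/2}|\nabla l_n(\theta^*+h)|=O_P(\chi^3r/n)=o_P(n^{-1/2}). \tag{11}$$

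In particular, $|\hat\theta-\theta^*|_Q^2=O_P(T/n)$. For $\theta\in\mathcal B$,

$$|f_\theta(x_0)-f^*(x_0)-v^T(\theta-\theta^*)|\le\tfrac12|\theta-\theta^*|_Q^2. \tag{12}$$

Since $T/n=o(\sqrt{\Sigma/n})$, (11) and (12) give $Z_n=\sqrt{n/\Sigma}\,v^Th+o_P(1)$. The leading term is a normalized sum of centered i.i.d. variables with variance one. Their third absolute moment is at most $C\chi^3=o(\sqrt n)$. Lyapunov's theorem gives $Z_n\Rightarrow N(0,1)$.

By Theorem 2.1, (7) and (10), we may replace the posterior law of $\mu(\beta,x_0)$ by the law of $f_\theta(x_0)$ with $\theta\sim G$. Under $G$, we have $\theta\in\mathcal B$ with probability tending to one, and $E_G|\theta-\hat\theta|_Q^2\le2T/n$. The remainder in (12) is thus negligible. By Theorem 2.1(iii), $\sqrt{n/\Sigma}\,v^T(\theta-\hat\theta)$ is centered normal with variance $1+o_P(1)$. This proves the posterior limit.

Finally, $\nabla f_{\hat\theta}(x_0)-v=J(\hat\theta-\theta^*)$ for a symmetric $J$ with $-Q\preceq J\preceq Q$. Such a matrix satisfies $|u^TJw|\le|u|_Q|w|_Q$. Hence

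$$|\nabla f_{\hat\theta}(x_0)-v|_{I^{-1}}\le\sqrt T\,|\hat\theta-\theta^*|_Q=O_P(T/\sqrt n)=o_P(\sqrt\Sigma).$$

With Theorem 2.1(iii), this gives $\hat\Sigma/\Sigma\to1$. The coverage statements follow from convergence of the posterior quantiles and Slutsky's lemma. ∎

### A.3 Limits of tanh networks: proof of Lemma 3.1

As in Bioli et al. (2026), we describe the possible limits of networks and then match units by linear independence. To work at any depth, we describe the limits by transseries and obtain the independence from Ax's theorem. The use of poles goes back to Fefferman (1994). Ax's theorem was applied to attention networks by Marcotte and Bruna (2026).

For a field $k\subset\mathbb R$, let $R_0^k=k[x_1,\dots,x_q]$. Let $R_h^k$ be the ring generated by $R_{h-1}^k$ and all $e^a$ and $\tanh a$ with $a\in R_{h-1}^k$. These are rings of real-analytic functions on $\mathbb R^q$. Write $R_h=R_h^{\mathbb R}$ and $R_{-1}=\mathbb R$. Let $F_h$ be the fraction field of $R_h$, so that $F_h=\mathbb R(x,\,e^a:a\in R_{h-1})$.

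**Lemma A.1.** *Let $h\ge1$, and suppose that a finite relation*

$$\sum_jP_j(\tanh a_j)+\sum_lQ_le^{a'_l}=0$$

*holds, where $a_j,a_l',Q_l$ and the coefficients of the polynomials $P_j$ lie in $R_{h-1}$. Suppose that $a_i\ne\pm a_j$ for $i\ne j$. If $a_j\notin R_{h-2}$, then $P_j$ has no term of positive degree.*

*Proof.* Ax (1971, Theorem 3) gives the following. If analytic functions $u_1,\dots,u_N$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})\ge N+\operatorname{rank}(\partial u_i/\partial x_j).$$

Take such a list in $\bigcup_hR_h$. Add to it the coordinates $x_j$ and the finitely many exponents used to build its members, keeping only a basis modulo constants. The rank is now $q$, and every $u_i$ is algebraic over $\mathbb R(x,e^{u_1},\dots,e^{u_N})$. So these $q+N$ generators are algebraically independent.

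Combining this with a $\mathbb Q$-basis of $R_{h-2}/\mathbb R$, we obtain the following fact. If $u_1,\dots,u_m\in R_{h-1}$ are $\mathbb Q$-linearly independent modulo $R_{h-2}$, then $e^{u_1},\dots,e^{u_m}$ are algebraically independent over $F_{h-1}$.

Suppose that the lemma fails at an index $i$. Among the indices with $\deg P_j\ge1$ and $a_j\in\mathbb Qa_i$, choose the one that maximizes $|a_j/a_i|$, and call it $1$.

The classes of all $2a_j$ and $a'_l$ generate a free abelian subgroup of $R_{h-1}/R_{h-2}$. Choose representatives $u_1,\dots,u_m$ of a basis such that $2a_1=Nu_1$ for a positive integer $N$. Put $Y_s=e^{u_s}$. Then $e^{2a_j}=c_jY^{\nu_j}$, where $\nu_j\in\mathbb Z^m$ and $c_j\in\exp R_{h-2}$.

The relation is now an identity of rational functions in the independent variables $Y$ over $F_{h-1}$. Adjoin $\sqrt{-1}$, and let $\zeta=\exp(\pi\sqrt{-1}/N)$. Since $\tanh a_1=(Y_1^N-1)/(Y_1^N+1)$, the first term has a pole at $Y_1=\zeta$. The terms $Q_le^{a'_l}$ are Laurent monomials and have no pole there.

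Another term can have this pole only if $\deg P_j\ge1$, $\nu_j=(\nu,0,\dots,0)$ and $c_j\zeta^\nu=-1$. Since $c_j$ is a positive function, this forces $c_j=1$ and makes $\nu/N$ an odd integer. Then $a_j=(\nu/N)a_1$. Maximality gives $a_j=\pm a_1$, which is excluded. So the pole cannot cancel, a contradiction. ∎

Let $z_u^*$ be the preactivation of unit $u$ of the reduced network $g$. We regard the output as a unit of layer $H$. We claim that

$$\text{in layer }h,\text{ the }z_u^*\text{ lie in }R_{h-1}\setminus R_{h-2}\text{ and are distinct up to sign.} \tag{13}$$

This is clear for $h=1$. If it holds for layer $h$, Lemma A.1 shows that the $\tanh z^*_{u}$ of that layer are linearly independent modulo $R_{h-1}$. Since $g$ is reduced, (13) follows for layer $h+1$.

Next, call a set *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal (Wilkie, 1996). Hence, in a definable family of subsets of $\mathbb R$, the number of connected components is bounded (van den Dries, 1998, Chapter 3).

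**Lemma A.2.** *Let $X^{(1)},X^{(2)},\dots$ be members of a definable family of subsets of a cube, with measures bounded away from zero. Then infinitely many of them contain a common cube.*

*Proof.* For a member $X$ and $\varrho>0$, put $X_0=X$ and $X_j=\{x:x+[0,\varrho]e_j\subset X_{j-1}\}$. Each $X_{j-1}$ meets any line parallel to $e_j$ in a bounded number of intervals, uniformly in $X$ and $\varrho$. So each step removes measure at most $C\varrho$. For a small fixed $\varrho$, the set $X_q$ is nonempty, and $X$ contains a cube of side $\varrho$. Take a subsequence along which the corners converge, and shrink the cube. ∎

**Proof of (i).** Let a dot denote the derivative along a parameter direction with $\dot g=0$ on $U$, and hence on $\mathbb R^q$. Suppose that $\dot z_u^*=0$ for a unit in layer $h+1$. Then

$$\dot b_u+\sum_{u'}\big\{\dot w_{uu'}\tanh z^*_{u'}+w^*_{uu'}\,\dot z^*_{u'}\,(1-\tanh^2z^*_{u'})\big\}=0,$$

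where $\dot z^*_{u'}\in R_{h-1}$. Lemma A.1 and (13) give $\dot w_{uu'}=0$ and $w^*_{uu'}\dot z^*_{u'}=0$, and then $\dot b_u=0$. Every hidden unit has a child. Descending from the output to the affine first layer shows that the direction is zero.

**Proof of (ii) and (iii).** Suppose that one of these parts fails. Pass to a subsequence with a fixed architecture. In case (iii), we may assume that the parameters stay at distance at least $\epsilon_0>0$ from all symmetric copies of those of $g$. Let $\mathcal A$ be the set of parameters that obey these restrictions, including the connection budget in case (iii). This set is semialgebraic.

Apply Lemma A.2 to the sets on which the networks are within $\epsilon_i$ of $g$, where $\epsilon_i\to0$ slowly. A subsequence then converges uniformly on a cube $U'$. Therefore

$$\forall\epsilon>0\ \ \exists\beta\in\mathcal A\ \ \forall x\in U':\quad|\mu(\beta,x)-g(x)|<\epsilon. \tag{14}$$

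We use the field $\mathbb T$ of logarithmic-exponential series, which has the following properties (van den Dries et al., 1997, 2001).

- It is an elementary extension of $(\mathbb R,+,\cdot,<,\exp)$.
- Its elements are series $\sum c_{\mathfrak m}\mathfrak m$, with real coefficients, over an ordered group of monomials. Their supports are countable and reverse well-ordered. Each coefficient of a product, or of a power series in an infinitesimal, is given by a finite sum.
- Split $z=z_\succ+z_0+z_\prec$ into its purely infinite, constant and infinitesimal parts. Then $\exp z=\exp(z_\succ)\,e^{z_0}\sum_jz_\prec^j/j!$. Here $\exp(z_\succ)$ is a monomial, and it is infinitesimal if $z_\succ<0$.

Call $z$ *finite* if $z_\succ=0$. Statement (14) holds in $\mathbb T$. Choose $\epsilon$ infinitesimal, and take a corresponding $\beta$ with entries in $\mathbb T$.

Let $k$ be the countable field generated by the coefficients of $\beta$ and the parameters of $g$. The ring $\bigcup_hR_h^k$ is countable, and each of its nonzero members vanishes only on a null set. So there is a real point $x^0\in U'$ at which evaluation is injective on this ring. We identify each function in the ring with its value at $x^0$. Let $z_v\in\mathbb T$ be the preactivation of unit $v$ of the network $\beta$ at $x^0$.

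*Claim.* If $v$ is in layer $h$, all coefficients of $z_v$ lie in $R^k_{h-1}$. Let $a_v$ be the constant coefficient. Each coefficient of $\tanh z_v$ has the form $P(\tanh a_v)$ if $z_v$ is finite, and $P(e^{\pm2a_v})$ otherwise. Here $P$ is a polynomial over $R^k_{h-1}$.

The first assertion is clear for $h=1$. Assume it for layer $h$. If $z_v$ is finite, then

$$\tanh z_v=\sum_j\tanh^{(j)}(a_v)\,z_{v,\prec}^j/j!,$$

and each $\tanh^{(j)}$ is an integer polynomial in $\tanh$. If $z_v$ is positive and infinite, then $s=\exp(-2z_{v,\succ})\exp(-2z_{v,\prec})$ is infinitesimal, with coefficients in $R^k_{h-1}$, and

$$\tanh z_v=1+2\sum_{j\ge1}(-1)^je^{-2ja_v}s^j.$$

The negative case follows by oddness. This proves the second assertion for layer $h$. The first assertion for layer $h+1$ follows, and so does the claim.

The output differs from $g(x^0)$ by an infinitesimal. It is therefore finite, with constant coefficient $g$. If the depth of $\beta$ is less than $H$, the claim gives $g\in R_{H-2}$, contrary to (13). This proves (ii).

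For (iii), say that a unit $v$ of $\beta$ *matches* a unit $u$ of $g$ in the same layer if $z_v$ is finite and $a_v=\pm z_u^*$. By (13), each $v$ matches at most one $u$. After sign changes in $\beta$, all matches have sign $+$. The two outputs match. We need two facts.

*(a) If $v$ matches $u$ in layer $h+1\ge2$, then each parent of $u$ is matched by a parent of $v$.*

Taking the constant coefficient of $z_v$ gives the identity of functions

$$b_u^*+\sum_{u'}w^*_{uu'}\tanh z^*_{u'}=c+\sum_{v':\,z_{v'}\text{ finite}}P_{v'}(\tanh a_{v'})+\sum_{v':\,z_{v'}\text{ infinite}}P_{v'}(e^{\pm2a_{v'}}),$$

where $v'$ runs over the parents of $v$. Collect the tanh terms whose arguments agree up to sign. An unmatched parent $u'$ would carry a polynomial of degree one. This contradicts Lemma A.1 and (13).

*(b) Let $v$ match $u$. Suppose that $v$ is in layer 1, or that its parents with nonzero output match distinct units. Then its bias, and its weights from the inputs or from these parents, differ infinitesimally from those of $u$.*

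Let $u'$ be the unit matched by $v'$. By (a), the element

$$(b_v-b_u^*)+\sum_{v'}(w_{vv'}-w^*_{uu'})\tanh z_{v'}$$

is infinitesimal. Let $\mathfrak n$ be the largest monomial occurring in any of the differences in parentheses. If $\mathfrak n$ is not infinitesimal, its coefficient in the displayed element is zero. This is a nontrivial $k$-linear relation among $1$ and the $\tanh z^*_{u'}$, contrary to Lemma A.1. In layer 1, the same argument applies with the coordinates $x_i$ in place of the $\tanh z^*_{u'}$.

Let $\deg v$ count the nonzero connections entering $v$, including the bias. If $v$ matches $u$, then $\deg v\ge\deg u$. This is immediate when $v$ has more parents than $u$. Otherwise it follows from (a) and (b).

Descending from the output by (a), every unit $u$ of $g$ is matched by some unit $\iota(u)$, and $\iota$ is injective. These units use at least $r$ connections, which is the whole budget. All other units therefore have no incoming connection and have output zero.

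Now (b) applies to every $\iota(u)$. It gives $r$ nonzero entries of $\beta$ that are infinitesimally close to the corresponding entries of $g$. All remaining entries vanish. This contradicts the restriction to distance at least $\epsilon_0$. ∎

### A.4 Proof of Theorem 3.1

**Regularity and growth.** Split $\theta$ and $u$ into blocks $\theta_j$ and $u_j$, one for each $g_j$. Near $\theta^*$, the $l$-th directional derivative of block $j$ is bounded by $C|u_j|^l$, for $l\le4$.

Under uniform inputs the blocks are independent. The derivatives of the trees are odd in $x$, and hence centered. Hoeffding's inequality gives the bound in A.2 for the first derivative, with $M=O(1)$. The higher directional derivatives are bounded by a constant.

Under uniform inputs, the Gram matrix of $\nabla f_{\theta^*}$ is block diagonal. Its blocks are uniformly positive definite, by Lemma 3.1(i) and compactness. Assumption B.2 transfers these bounds to the actual input law. In the logistic case, $f^*$ is bounded, so $A''(f^*)\ge c$.

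Thus A.2 holds with $\chi=O(1)$, and A.4 holds with $t=\min(\Lambda,\sqrt n)$. In Theorem 2.2 we may take $Q=C\,\mathrm{Id}$. Its condition holds because $\Sigma\gtrsim1$ and $r=o(\sqrt n)$.

**Separation.** Under uniform inputs, define the metric $D(f,g)=\{E\min(1,|f-g|^2)\}^{1/2}$. By B.2, $d(f,f^*)\ge cD(f,f^*)$ for every network $f$ with at most $r$ connections. Since $r\Lambda=o(n)$, A.3 follows from this assertion:

> If $|\gamma|\le r$ and $D(\mu(\beta_\gamma,\cdot),f^*)\to0$ along a subsequence, then along a further subsequence $\gamma\sim\gamma^*$ and $|\tilde\nu-\theta^*|\to0$.

It is enough to treat sparsest representations, with $\gamma$ equal to the support. Indeed, the assertion for these shows that they have $r$ connections, so the original networks were already sparsest. We call the resulting reduced network $f$ the *competitor*. It eventually uses every tree variable $x_i$, because $|\partial f^*/\partial x_i|\ge c$.

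For $0\le h\le H-1$, call a tree variable *$h$-private* if it starts a path in the competitor whose nodes in layers $0,\dots,h-1$ each have exactly one outgoing connection. Its *endpoint* is the node of this path in layer $h$.

**Step 1: private paths cannot merge early.** We show that, eventually, any two $h$-private variables with the same endpoint also pass through the same node of layer $h$ in the true network.

Suppose not. Along a subsequence, the paths of two such variables first meet in a layer $h_1\le h$ in the competitor, and in a layer $h_2>h_1$ in the true network. Call their values $s$ and $s'$. By Fubini's theorem, we can freeze all other inputs so that the error on $[-1,1]^2$ still tends to zero in measure. Subtract from both networks the constant contributed by the true blocks that contain neither variable.

The competitor becomes

$$f_n(s,s')=F_n\big(\phi_n(s)+\tilde\phi_n(s')\big).$$

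Here $F_n$ is smooth but may be arbitrarily complicated. The functions $\phi_n$ and $\tilde\phi_n$ are networks of width one and depth $h_1$, with nonzero weights.

The weights and effective biases of the true network are bounded. Along a subsequence, it therefore converges uniformly to

$$f_\infty(s,s')=F\big(\phi(s)+\tilde\phi(s')\big).$$

Here $\phi$ and $\tilde\phi$ are reduced networks of width one and depth $h_2$. None of $F'$, $\phi'$ and $\tilde\phi'$ vanishes.

Let $\tau_n$ be the unit vector field in the direction $(\tilde\phi_n'(s'),-\phi_n'(s))$. Then $\tau_n\cdot\nabla f_n=0$. The fields $\tau_n$ belong to one definable family, which does not involve $F_n$. On each line parallel to an axis, their components are bounded and have a bounded number of monotone pieces. Hence $\int\|\nabla\tau_n\|\le C$.

By Markov's inequality and Lemma A.2, a subsequence has uniformly bounded derivatives on a fixed square. By the Arzelà–Ascoli theorem, we may assume that $\tau_n\to\tau$ uniformly there.

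For any smooth $\varphi$ supported inside this square, integration by parts gives

$$\int\arctan(f_n)\operatorname{div}(\varphi\tau_n)=0 .$$

The divergences are uniformly bounded, and $\arctan f_n\to\arctan f_\infty$ in $L^1$. Replacing $f_n$ by $f_\infty$ and integrating by parts again gives $\int\varphi\,\tau\cdot\nabla\arctan f_\infty=0$. Thus $\tau\cdot\nabla f_\infty=0$, and

$$\phi_n'(s)/\tilde\phi_n'(s')\to\phi'(s)/\tilde\phi'(s')\quad\text{uniformly on the square}.$$

Fix $s'$ and integrate in $s$. We obtain constants $c_n,c_n'$ such that $c_n\phi_n+c_n'\to\phi$ uniformly on an interval. Since $h_1<h_2$, this contradicts Lemma 3.1(ii).

**Step 2: counting connections.** Let $O_{j,h}$ be the set of endpoints of the $h$-private variables of tree $j$. By Step 1, these sets are disjoint for different $j$. Step 1 also gives a well-defined map from $O_{j,h}$ to layer $h$ of tree $j$. It sends the endpoint of a variable to the true node through which that variable passes.

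Let $N_{j,h}$ be the size of that layer. The tree has $r_j=\sum_{h=0}^{H-1}N_{j,h}$ connections. Let $k_j$ count the connections of the competitor that leave $\bigcup_hO_{j,h}$. Every node of this union has at least one outgoing connection.

Suppose that $k_j\le r_j$. We show by induction that all the maps are onto. This holds for $h=0$. If it holds below layer $h$, at most

$$k_j-\sum_{l<h}N_{j,l}\le\sum_{l\ge h}N_{j,l}$$

nodes of $O_{j,h-1}$ have more than one outgoing connection. A true unit in layer $h$ has more parents than this, since the tree is pyramidal. So one of its parents is the image of a node with exactly one outgoing connection. The corresponding variable is $h$-private, which completes the induction.

It follows that $k_j\ge r_j$ for every $j$. If $k_j=r_j$, all the maps are bijections and every node has exactly one outgoing connection. These connections then form a copy of tree $j$.

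Let $r_0$ be the number of connections of $g_0$. Since $\sum_jk_j\le r=r_0+\sum_jr_j$, all but at most $r_0$ trees are copied in this way. Only $O(1)$ connections of the competitor lie outside these copies.

**Step 3: convergence of the weights.** Let $J$ be the set of copied trees, other than the first tree, whose hidden units receive none of these remaining connections. Then $m-|J|=O(1)$, and

$$f-f^*=Y+\sum_{j\in J}X_j .$$

Here $X_j$ is the difference between the copy of tree $j$ and $g_j$, and it is an odd function of $x_{S_j}$. The term $Y$ is the difference between the remainders of the two networks, and it does not depend on these variables. The true remainder is reduced, nonconstant and of bounded size. The remainder of the competitor has no more connections than the true one.

Changing the signs of the inputs in one block, or in all blocks of $J$, preserves the uniform distribution. The triangle inequality gives

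$$\max\Big\{D(Y,0),\ D\Big(\sum_{j\in J}X_j,0\Big),\ \max_{j\in J}D(X_j,0)\Big\}\le2D(f,f^*)\to0 .$$

Relabel the inputs, and pass to a subsequence on which the true remainder converges. Its limit is reduced and has the same support. Lemma 3.1(iii) shows that, up to symmetries, the two remainders eventually have the same structure and their parameter difference tends to zero.

The same argument applies to any sequence of indices $j\in J$. So, after symmetries, $\gamma=\gamma^*$ and $\max_{j\in J}|\theta_j-\theta_j^*|\to0$.

By Lemma 3.1(i), compactness and Taylor's formula,

$$EX_j^2\ge c|\theta_j-\theta_j^*|^2,\qquad|X_j|\le C|\theta_j-\theta_j^*|.$$

Put $V=\sum_{j\in J}|\theta_j-\theta_j^*|^2$. The $X_j$ are independent and centered, so $E(\sum X_j)^2\ge cV$ and $E(\sum X_j)^4\le CV^2$. The Paley–Zygmund inequality gives $D(\sum X_j,0)^2\ge c\min(1,V)$. Hence $V\to0$, and $|\tilde\nu-\theta^*|\to0$. This proves A.3. ∎

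### A.5 Proof of Theorem 4.1

The hypothesis implies $\sigma_1\to\infty$. The posterior conditional on $\gamma\sim\gamma^*$ does not depend on $\lambda$. Since $\log K=o(n)$, some other value of $\lambda$ satisfies A.1. By Theorem 3.1 and (10), this conditional posterior gives mass $1-o_P(1)$ to $\mathcal E\cap\mathcal N_\delta$. It therefore suffices to show that $\pi(\mathcal E\cap\mathcal N_\delta\mid D_n)\to0$. We work on the event (4).

For each $\gamma\sim\gamma^*$, choose an unused unit $v$ in the first hidden layer. Form $\gamma'$ by removing the $L$ biases of the second layer and adding the bias of $v$, together with the $L$ weights from $v$ to the units concerned. Then $|\gamma'|=r+1$, and $\gamma'$ determines $\gamma$.

Take active weights $\beta_\gamma$ from $\mathcal N_\delta$, and a number $s\in[1/\sigma_1,2/\sigma_1]$. Give $v$ the bias $s$. Replace each bias $b_j$ by the weight $b_j/\tanh s$ from $v$. The resulting $\beta'_{\gamma'}$ represents the same function as $\beta_\gamma$.

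The map $(\beta_\gamma,s)\mapsto\beta'_{\gamma'}$ is injective, with Jacobian $(\tanh s)^{-L}\ge(\sigma_1/2)^L$. All entries of $\beta'_{\gamma'}$ are $O(\sigma_1)$, so its prior density is at least $c\sigma_1^{-r-1}$. The prior density of $\beta_\gamma$ is at most $\sigma_1^{-r}$.

Restrict the inactive weights in both structures to size at most $2\sigma_0\sqrt n$. This restriction has prior probability $1-o(1)$. By (6) and (4), the two likelihoods then agree up to a factor $1+o(1)$. Changing variables, integrating over $s$ and summing over $\gamma$ gives

$$1\ge\sum_{\gamma\sim\gamma^*}\pi(\gamma'\mid D_n)\ge c\,\lambda\cdot\sigma_1^{-1}\cdot\sigma_1^{L}\cdot\sigma_1^{-1}\cdot\pi(\mathcal E\cap\mathcal N_\delta\mid D_n).$$

Since $\lambda\sigma_1^{L-2}\to\infty$, the result follows. ∎
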